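# A Helly Theorem for Semantic Rate-Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic source consists of an observation, which is encoded, and a hidden state, which is to be inferred. We consider one observation with an arbitrarily large finite family of states, each defining a task with its own distortion target. For distortions in $[0,1]$ with at most $A$ reproduction letters, it is shown that if every $K=O(R\varepsilon^{-2}\log(A/\varepsilon))$ tasks can be served together at rate $R$, then one description of rate $R$ serves every task within $\varepsilon$ of its target. A distortion constraint on the observation is preserved exactly, and $K$ depends on neither the source nor the size of the family. Order $R\varepsilon^{-2}\log A$ tasks can be necessary, so for small $\varepsilon$ the bound is optimal up to a constant when $A\ge1/\varepsilon$. For Hamming distortion on any finite alphabet the optimal order is $R/\varepsilon^2$. This order also suffices for squared error with normalized states that are bounded or jointly Gaussian with the observation.

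## I. Introduction

Rate-distortion theory asks the designer to fix a fidelity criterion before choosing a code [1]. Liu, Zhang and Poor [2] used this principle to give semantic information an operational meaning. Their state-observation rate-distortion function (SORDF) is the least rate at which an observation can be described so that both it and a hidden state are reproduced to prescribed accuracy. They tied semantics to a specified inference goal because a task-independent characterization seemed out of reach. A stored image, however, may be queried in a vast number of ways. One can add a constraint for each query, but the resulting formula has an exponentially large reproduction alphabet. It also does not say whether the needs of a large family can be judged from its small subfamilies.

In this work, we show that they can, and that the rate itself determines how many tasks must be examined. Suppose that distortions lie in $[0,1]$ and each task has at most $A$ reproduction letters. If no description of rate $R$ serves the whole family within $\varepsilon$, then some $O(R\varepsilon^{-2}\log(A/\varepsilon))$ of the tasks already have no common description of rate $R$ that meets their targets. No smoothness, dimension bound or similarity between tasks is assumed. We also prove a lower bound of order $R\varepsilon^{-2}\log A$. For small $\varepsilon$, our bounds match up to constants when $A\ge1/\varepsilon$ and when $A$ is bounded. For Hamming distortion the exact order is $R/\varepsilon^2$, whatever the number of classes. For general distortions with intermediate $A$, a factor of at most order $\log(1/\varepsilon)$ remains open.

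Several lines of work are related. Coding under many distortion constraints is classical [3], [4], and task families defined by invariances are treated in [5]. Recently, Furutanpey and Bunte [6] studied finite task families. Soltanalian [7] gave a least-favorable-mixture formula and a topological criterion for an infinite family to need finite rate. Our question is how many tasks determine that rate. The closest predecessors concern averages over sampled features. Krupka and Tishby [8] showed that clusterings generalize to unobserved features, with a bound polynomial in the number of clusters and hence exponential in the rate. Makarychev, Makarychev and Razenshteyn [9] showed that $O(\varepsilon^{-2}\log(k/\varepsilon))$ random projections preserve Euclidean $k$-clustering costs, with relative error. Bounds for multitask representation learning [10] involve the complexity of the encoder class, whereas we allow every encoder of the given rate. In communication complexity, a shattered set of queries determines the one-way cost of a Boolean function under worst-case product distributions, up to constant factors [11]. The product of $R$ and $\log A$ parallels the tradeoff between message length and proof length in [12]. Finally, the form of our statement follows the dimension-free Helly theorem for Euclidean convex sets [13]. To our knowledge, no earlier result gives such a statement for arbitrary bounded distortions, with a guarantee for each task and no loss of rate.

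Section II sets up the problem. Section III states the main theorem, reduces it to a sampling inequality, and derives consequences. Section IV treats Gaussian sources, and Section V gives the lower bounds through classification tasks. Section VI concludes. The sampling inequality for arbitrary bounded distortions, which is the main technical step, is proved in the Appendix.

## II. Problem Formulation

Let $X$ be the observation, with law $P$ on a standard Borel space, and let $\mathcal T$ be a finite set of tasks. Task $t$ has a hidden state $S_t$ jointly distributed with $X$, a reproduction alphabet $\hat{\mathcal S}_t$, and a distortion metric $d_t$. As in [2], the state matters only through
$$\hat d_t(x,a)=\mathbf E[d_t(S_t,a)\mid X=x].$$
We take $\hat{\mathcal S}_t$ countable. For squared error, a dense set of reproduction points gives the same infimum below.

A *description* is the output $U$ of a test channel with input $X$, and its rate is $I(X;U)$. Each task has its own decoder, so the distortion of $U$ on task $t$ is
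$$L_t(U)=\mathbf E\inf_{a\in\hat{\mathcal S}_t}\mathbf E[\hat d_t(X,a)\mid U].$$
Its appearance distortion is $L_{\rm a}(U)=\inf_g\mathbf E\,d_{\rm a}(X,g(U))$, where $d_{\rm a}\ge0$ is arbitrary.

Given real targets $\mathbf D=(D_t)_{t\in\mathcal T}$ and $D_{\rm a}\in[0,\infty]$, the SORDF of a subfamily $\mathcal K\subseteq\mathcal T$ is
$$R_{\mathcal K}(\mathbf D,D_{\rm a})=\inf\{I(X;U):\ L_t(U)\le D_t\ \forall t\in\mathcal K,\ \ L_{\rm a}(U)\le D_{\rm a}\},$$
with $\inf\emptyset=\infty$. This is the function of [2, Thm. 1] with one constraint per task. For finite alphabets it is the operational rate for the memoryless source. We write
$$R^{(K)}(\mathbf D,D_{\rm a})=\sup_{|\mathcal K|\le K}R_{\mathcal K}(\mathbf D,D_{\rm a})$$
for the rate needed by the hardest $K$ tasks. Different subfamilies may use unrelated descriptions. Clearly $R^{(K)}\le R_{\mathcal T}$ at equal targets.

We consider two conditions, each imposed on all tasks.

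**(B) Bounded tasks.** $0\le d_t\le1$ and $|\hat{\mathcal S}_t|\le A$, where $A\ge2$.

**(E) Euclidean tasks.** For some $\gamma>0$,
$$\hat d_t(x,a)=u_t(x)+b_t(a)-\langle\psi_t(x),\theta_t(a)\rangle ,$$
where $u_t,b_t$ are bounded and $\psi_t,\theta_t$ take values in some $\mathbb R^p$, with $\|\psi_t\|\le\gamma$ and $\|\theta_t\|\le1$.

The following cases satisfy (E). Here $\mathbf e_a$ is a standard basis vector.

| Distortion | $\psi_t(x)$ | $\theta_t(a)$ | $\gamma$ |
|---|---|---|---|
| Hamming on $\{\pm1\}$ | $\mathbf E[S_t\mid x]/2$ | $a$ | $1/2$ |
| Hamming on any finite alphabet | posterior vector of $S_t$ | $\mathbf e_a$ | $1$ |
| Squared error in the unit ball | $2\mathbf E[S_t\mid x]$ | $a$ | $2$ |
| Any task satisfying (B) | $(1/2-\hat d_t(x,a'))_{a'}$ | $\mathbf e_a$ | $\sqrt A/2$ |

Logarithms are natural, $\nu f$ denotes $\int f\,d\nu$, and $\mathbf D+\varepsilon$ raises every target by $\varepsilon$. We repeatedly use the Donsker–Varadhan formula: for a law $Q$ and a bounded function $g$,
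$$\log Q e^{g}=\sup_\nu\{\nu g-\mathrm{KL}(\nu\|Q)\}.\tag{1}$$

## III. Characterization of the SORDF of a Task Family

The following theorem is our main result.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. Set $\kappa=10^5\log(A/\varepsilon)$ under (B), or $\kappa=4\pi\gamma^2$ under (E). For every $K\ge1$ and all targets,*
$$R^{(K)}(\mathbf D,D_{\rm a})\ \ge\ \min\Big\{R_{\mathcal T}(\mathbf D+\varepsilon,D_{\rm a}),\ \frac{\varepsilon^2K}{\kappa}\Big\}.\tag{2}$$
*In particular, if $R^{(K)}(\mathbf D,D_{\rm a})\le R$ for some $K>\kappa R/\varepsilon^2$, then $R_{\mathcal T}(\mathbf D+\varepsilon,D_{\rm a})\le R$.*

Thus the rate of the hardest $K$ tasks stays above a linear function of $K$ until it is enough, within $\varepsilon$, for the entire family. By the last row of the table, $\kappa=\pi A$ is also valid under (B). We have not optimized the constant $10^5$.

### A. Reduction to a Sampling Inequality

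Let $\mu$ be a distribution on $\mathcal T$, and let $\mathbf T=(T_1,\dots,T_K)$ be i.i.d. with law $\mu$, independent of $X$. To each possible value $\tau$ of $\mathbf T$, assign an arbitrary description $U_\tau$. Define
$$\Delta=\mathbf E\Big[\sum_t\mu_tL_t(U_{\mathbf T})-\frac1K\sum_{k=1}^KL_{T_k}(U_{\mathbf T})\Big].\tag{3}$$
This measures how much a description gains by being tailored to the sampled tasks.

**Theorem 2.** *Under the assumptions of Theorem 1, if $I(X;U_\tau)\le R$ for all $\tau$ and $R<\varepsilon^2K/\kappa$, then $\Delta<\varepsilon$.*

*Proof of Theorem 1:* We may assume $R^{(K)}(\mathbf D,D_{\rm a})<\varepsilon^2K/\kappa$. Fix $R$ strictly between these numbers, and let
$$\mathcal C=\{(L_t(U)-D_t)_{t\in\mathcal T}:\ I(X;U)\le R,\ L_{\rm a}(U)\le D_{\rm a}\}.$$
This set is nonempty. It is convex, since time sharing averages the rate and all distortions when the time-sharing variable is included in $U$.

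Suppose that $\mathcal C$ misses the open convex set $\{v:\max_tv_t<\varepsilon\}$. A separating hyperplane then has a nonnegative normal, because the latter set is unbounded below in each coordinate. After normalization, we obtain a distribution $\mu$ with $\sum_t\mu_tv_t\ge\varepsilon$ for all $v\in\mathcal C$.

For each $\tau\in\mathcal T^K$, choose $U_\tau$ of rate at most $R$ that meets $D_{\rm a}$ and the targets of the tasks in $\tau$. Then
$$\Delta\ge\varepsilon+\sum_t\mu_tD_t-\mathbf E\frac1K\sum_kD_{T_k}=\varepsilon,$$
contradicting Theorem 2. Hence $R_{\mathcal T}(\mathbf D+\varepsilon,D_{\rm a})\le R$. Letting $R$ decrease to $R^{(K)}(\mathbf D,D_{\rm a})$ proves (2). $\Box$

### B. Euclidean Tasks

We now prove Theorem 2 under (E), leaving (B) to the Appendix. For a law $\nu$ with $\mathrm{KL}(\nu\|P)<\infty$, put
$$h_t(y)=\sup_a\{\langle y,\theta_t(a)\rangle-b_t(a)\},\qquad \phi_t(\nu)=h_t(\nu\psi_t),\qquad\bar\phi=\sum_t\mu_t\phi_t .$$
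Each $h_t$ is convex and 1-Lipschitz. The next lemma is a version of the standard symmetrization and contraction argument [14], [15], which was recently used in a similar way for Max-Cut [16]. Convexity allows a short proof.

**Lemma 1.** *Let $T\sim\mu$ and $Z\sim\mathcal N(0,\mathbf I_p)$ be independent. For any real function $F(\nu)$ that is bounded above,*
$$\mathbf E\sup_\nu\{F(\nu)+\phi_T(\nu)-\bar\phi(\nu)\}\le\mathbf E\sup_\nu\{F(\nu)+\sqrt{2\pi}\langle Z,\nu\psi_T\rangle\}.$$

*Proof:* Let $\nu_t$ attain the left supremum within $\delta$ when $T=t$. Let $w_t$ be a subgradient of $h_t$ at $\nu_t\psi_t$, so that $\|w_t\|\le1$. For an independent copy $T'$ of $T$, we have $\mathbf E\bar\phi(\nu_T)=\mathbf E\phi_T(\nu_{T'})$. The left side is therefore at most
$$\delta+\mathbf EF(\nu_T)+\mathbf E\langle w_T,\ \nu_T\psi_T-\nu_{T'}\psi_T\rangle.\tag{4}$$

Given $(T,T',Z)$, let $B\in\{0,1\}$ equal $1$ with probability $(1+\|w_T\|\operatorname{sgn}\langle Z,w_T\rangle)/2$. Given $(T,T')$, the bit $B$ is fair, and
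$$\mathbf E[BZ\mid T,T']=-\mathbf E[(1-B)Z\mid T,T']=w_T/\sqrt{2\pi}.$$
In the right supremum, choose $\nu_T$ if $B=1$ and $\nu_{T'}$ otherwise. The resulting expectation is (4) without $\delta$. Let $\delta\downarrow0$. $\Box$

*Proof of Theorem 2 under (E):* Let $\hat\nu$ be the posterior of $X$ given $(\mathbf T,U_{\mathbf T})$. Then $\mathbf E\,\mathrm{KL}(\hat\nu\|P)\le R$ and $L_t(U_{\mathbf T})=Pu_t-\mathbf E[\phi_t(\hat\nu)\mid\mathbf T]$. The terms $Pu_t$ cancel in (3). Hence, for $\eta>0$,
$$K\Delta\le\frac R\eta+\mathbf E\sup_\nu\Big\{\sum_k(\phi_{T_k}-\bar\phi)(\nu)-\frac{\mathrm{KL}(\nu\|P)}{\eta}\Big\}.$$
Apply Lemma 1 to one index $k$ at a time, conditioning on all other variables. With independent standard Gaussian vectors $Z_k$, formula (1) and Jensen's inequality give
$$K\Delta\le\frac R\eta+\frac1\eta\mathbf E\log P\exp\Big(\eta\sqrt{2\pi}\sum_k\langle Z_k,\psi_{T_k}\rangle\Big)\le\frac R\eta+\pi\eta\gamma^2K.$$
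Taking $\eta=\varepsilon/(2\pi\gamma^2)$ yields $\Delta\le2\pi\gamma^2R/(\varepsilon K)+\varepsilon/2<\varepsilon$. $\Box$

### C. Consequences

For finite alphabets under (B), the direct convex program for $R_{\mathcal T}$ has up to $A^{|\mathcal T|}|\hat{\mathcal X}|$ reproduction letters, where $\hat{\mathcal X}$ is the appearance reproduction alphabet. In contrast, $R^{(K)}$ is a maximum of at most $|\mathcal T|^K$ programs with at most $A^K|\hat{\mathcal X}|$ letters each. For fixed $R$, $A$ and $\varepsilon$, polynomially many programs of polynomial size thus certify either that rate $R$ is insufficient, or that it is sufficient within $\varepsilon$.

The definition of $R^{(K)}$ also makes sense for an infinite family. Write $R^{(\infty)}=\sup_KR^{(K)}$ for the rate needed by all its finite subfamilies.

**Proposition 1.** *Consider a possibly infinite family satisfying (B) or (E), with $\varepsilon$ and $\kappa$ as in Theorem 1.*

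1. *If $\liminf_KR^{(K)}(\mathbf D,D_{\rm a})/K=0$, then $R^{(\infty)}(\mathbf D+\varepsilon,D_{\rm a})<\infty$.*
2. *If $R^{(K)}(\mathbf D,D_{\rm a})\le cK^\beta$ for all $K$, where $0\le\beta<1$, then*
$$R^{(\infty)}(\mathbf D+\varepsilon,D_{\rm a})\le c\big(1+(c\kappa/\varepsilon^2)^{1/(1-\beta)}\big)^\beta .$$

*Proof:* If $R^{(K)}(\mathbf D,D_{\rm a})<\varepsilon^2K/\kappa$, applying Theorem 1 to each finite subfamily gives $R^{(\infty)}(\mathbf D+\varepsilon,D_{\rm a})\le R^{(K)}(\mathbf D,D_{\rm a})$. Such a $K$ exists in the first case. In the second, take the least integer exceeding $(c\kappa/\varepsilon^2)^{1/(1-\beta)}$. $\Box$

So a rate that grows sublinearly with the number of tasks becomes bounded after any relaxation of the targets.

Theorem 1 does not rely on a single-letter formula. Suppose that the components of a memoryless observation go to separate encoders, and that all decoders receive all messages. Define $R_{\mathcal K}$ as the infimum of sum rates at which, for every $\delta>0$, some block code meets the relevant targets within $\delta$.

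**Proposition 2.** *For finite alphabets, Theorem 1 also holds for this distributed sum rate.*

*Proof:* Consider a code of length $n$ and sum rate at most $R$, with messages $W$. Let $Q$ be independent and uniform on $\{1,\dots,n\}$. Then $U=(Q,W)$ is a description of $X_Q$ with $I(X_Q;U)=n^{-1}\sum_iI(X_i;W)\le R$. Moreover, $L_t(U)$ is the least block distortion for task $t$, and likewise for the appearance.

Repeat the proof of Theorem 1 using only these descriptions, with all targets raised by $\delta$. Concatenation realizes rational convex combinations, so the closure of $\mathcal C$ is convex. This suffices, because an open set that meets the closure also meets $\mathcal C$. Since $\delta$ is arbitrary, the result follows. $\Box$

## IV. Case Study: Jointly Gaussian Model

Let $X$ and the states be centered jointly Gaussian vectors, with $\mathbf\Sigma_X$ nonsingular, and let the semantic distortions be squared errors. This model falls outside (B) and (E), but the sampling inequality can be checked directly.

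**Proposition 3.** *If $\operatorname{tr}\mathbf\Sigma_{S_t}\le1$ for every $t$, then (2) holds with $\kappa=1$, in every dimension.*

*Proof:* Write $\tilde X=\mathbf\Sigma_X^{-1/2}X$, $\mathbf E[S_t\mid X]=\mathbf H_t\tilde X$ and $\mathbf W_t=\mathbf H_t^T\mathbf H_t$. Then $\|\mathbf W_t\|_F\le\operatorname{tr}\mathbf W_t\le1$. Let $\mathbf G$ be the covariance of $\mathbf E[\tilde X\mid U]$. Orthogonality and the Gaussian maximum entropy bound give
$$L_t(U)=\operatorname{tr}\mathbf\Sigma_{S_t}-\operatorname{tr}(\mathbf W_t\mathbf G),\qquad I(X;U)\ge-\tfrac12\log\det(\mathbf I-\mathbf G)\ge\|\mathbf G\|_F^2 .$$
The last step uses $-\log(1-g)\ge2g^2$ on $[0,1)$, which follows by integrating $1/(1-g)\ge4g$. If every $U_\tau$ has rate at most $R$, the Cauchy–Schwarz inequality gives
$$\Delta\le\sqrt R\ \mathbf E\Big\|\frac1K\sum_k\mathbf W_{T_k}-\sum_t\mu_t\mathbf W_t\Big\|_F\le\sqrt{R/K}.$$
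Thus Theorem 2 holds with $\kappa=1$. The proof of Theorem 1 uses (B) or (E) only through Theorem 2. $\Box$

## V. Case Study: Classification

We now show how large $\kappa$ must be. Throughout this section $D_{\rm a}=\infty$, and
$$c(\alpha)=\mathrm{KL}\big(\mathrm{Bern}(\tfrac12+\alpha)\,\|\,\mathrm{Bern}(\tfrac12)\big).$$
This is the rate needed to reproduce a fair bit with error probability $1/2-\alpha$. It satisfies $2\alpha^2\le c(\alpha)\le4\alpha^2$, and $c(\alpha)/\alpha^2\to2$ as $\alpha\to0$.

**Proposition 4.** *Let $0<\varepsilon<1/2$. Inequality (2) holds for all families of binary Hamming tasks with $\kappa=\pi$. It fails for some such family whenever $\kappa<\varepsilon^2/c(\varepsilon)$.*

*Proof:* The first claim is Theorem 1 with $\gamma=1/2$. For the second, let $X$ consist of $n\ge K$ independent fair bits, let $S_t=X_t$, and set $D_t=1/2-\alpha$ with $\varepsilon<\alpha<1/2$. Then
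$$R^{(K)}(\mathbf D,\infty)=Kc(\alpha),\qquad R_{\mathcal T}(\mathbf D+\varepsilon,\infty)=nc(\alpha-\varepsilon).$$
For large $n$, inequality (2) forces $c(\alpha)\ge\varepsilon^2/\kappa$. Let $\alpha\downarrow\varepsilon$. $\Box$

As $\varepsilon\to0$, the best constant for binary classification therefore lies between $1/2$ and $\pi$. For any number of classes it is at most $4\pi$. The reproduction alphabet does matter when a task has many correct answers. In the next example, a decoder may choose which of several attributes to classify. The construction resembles the fingerprinting protocols of [12], with the reproduction letter in the role of the proof.

**Proposition 5.** *Let $A\ge2$, $0<\varepsilon\le1/4$ and $n\ge1$. Put $r=\max\{1,\lfloor\log_{17}A\rfloor\}$ and $K=nr$. There are a finite source, a family satisfying (B), and targets for which*
$$R^{(K)}(\mathbf D,\infty)\le32n\varepsilon^2,\qquad R_{\mathcal T}(\mathbf D+\varepsilon,\infty)\ge34n\varepsilon^2 .$$
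*Consequently, (2) can hold for all families satisfying (B) only if $\kappa\ge(\log A)/200$.*

*Proof:* Let $q=17$. Call the one-dimensional subspaces of $\mathbb F_q^{r+1}$ points, and the $r$-dimensional subspaces hyperplanes. Any $r$ hyperplanes share a point. Each point lies in a fraction $(q^r-1)/(q^{r+1}-1)\le1/q$ of the hyperplanes.

Let $X$ consist of independent uniform signs $X_{j,b}$, indexed by $j\in\{1,\dots,n\}$ and points $b$. A task is a pair $(j,H)$ with $H$ a hyperplane, and its state is $(X_{j,b})_{b\subset H}$. A reproduction is a pair $(b,y)$ with $b\subset H$ and $y\in\{\pm1\}$, and its distortion is $\mathbf 1\{y\ne X_{j,b}\}$. There are $2(q^r-1)/(q-1)\le A$ reproduction letters. Every target is $1/2-2\varepsilon$.

To show the achievability, take any $K$ or fewer tasks, of which $K_j$ have first index $j$. Divide these into $\lceil K_j/r\rceil$ groups of at most $r$, and choose a common point for each group. At most $n+K/r=2n$ signs are chosen. Passing each through a binary symmetric channel with crossover probability $1/2-2\varepsilon$ meets all the targets. The rate is at most $2nc(2\varepsilon)\le32n\varepsilon^2$.

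To show the converse, let $U$ have distortion at most $1/2-\varepsilon$ on every task, and put $m_{j,b}=\mathbf E[X_{j,b}\mid U]$. Since
$$L_{(j,H)}(U)=\tfrac12-\tfrac12\mathbf E\max_{b\subset H}|m_{j,b}|,$$
we have $\sum_{b\subset H}\mathbf Em_{j,b}^2\ge4\varepsilon^2$. Averaging over $H$ gives $\sum_b\mathbf Em_{j,b}^2\ge4q\varepsilon^2$. By independence of the signs and Pinsker's inequality,
$$I(X;U)\ge\sum_{j,b}I(X_{j,b};U)\ge\tfrac12\sum_{j,b}\mathbf Em_{j,b}^2\ge34n\varepsilon^2 .$$

Finally, (2) now forces $\varepsilon^2nr/\kappa\le32n\varepsilon^2$. Hence $\kappa\ge r/32\ge\log A/(64\log17)\ge(\log A)/200$. $\Box$

## VI. Conclusion

For bounded tasks with at most $A$ reproduction letters, the SORDF of an arbitrarily large finite family is determined, up to a shift of $\varepsilon$ in the targets, by subfamilies whose size is proportional to the rate. For $\varepsilon\le1/4$, the best constant in (2) satisfies
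$$\frac{\log A}{200}\le\kappa\le\min\{\pi A,\ 10^5\log(A/\varepsilon)\}.$$
Two questions remain. The first is whether $\kappa=O(\log A)$ holds throughout the range $A<1/\varepsilon$, which we have not proved. The second is what replaces Theorem 1 when the loss in distortion is measured by a ratio.

## Appendix: The Sampling Inequality for General Bounded Tasks

We prove Theorem 2 under (B). Contraction alone gives only $\kappa=\pi A$. To obtain a logarithm, we reveal the description in stages. Each stage solves an information bottleneck problem [17], and its optimality makes the remaining uncertainty sub-Gaussian. The entropy of the best reproduction letter is then paid once across all stages.

Several ideas are borrowed. The perturbation in Lemma 2 is that of [18], and its last step is that of [19]. Lemma 3 uses posterior sampling as in the analysis of Thompson sampling [20]. Lemma 4 is a form of mutual information chaining [21], with penalized approximations in the spirit of [22]. The final conditioning on a double sample follows [23].

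### A. Bottleneck Refinement

**Lemma 2.** *Let $J$ be a finite-valued random variable jointly distributed with $X$, and let $m>0$. There is a finite-valued $C$, with $C\leftrightarrow J\leftrightarrow X$ a Markov chain, such that $I(J;C)\le mI(X;C)$ and the following holds. For every measurable $f$ with values in $[0,1]$, the variable $z=\mathbf E[f(X)\mid J]$ satisfies*
$$\log\mathbf E\big[e^{\lambda(z-\mathbf E[z\mid C])}\,\big|\,C\big]\le\frac{\lambda^2}{8m},\qquad\lambda\in\mathbb R.\tag{5}$$

*Proof:* Keep the channel from $J$ to $X$ fixed. For an input law $\pi$, let $P_\pi$ be the output law and $i(\pi)$ the mutual information. The function $\Phi(\pi)=H(\pi)-m\,i(\pi)$ is continuous on the finite simplex.

Choosing $C$ amounts to writing the law of $J$ as $\pi_0=\sum_cw_c\pi_c$, and
$$mI(X;C)-I(J;C)=\sum_cw_c\Phi(\pi_c)-\Phi(\pi_0).$$
The convex hull of the graph of $\Phi$ is compact, so some finite decomposition maximizes this quantity. A constant $C$ gives zero. Hence a maximizer satisfies $I(J;C)\le mI(X;C)$.

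Fix one of its components $\pi=\pi_c$ with $w_c>0$, and let $\pi'\ll\pi$. For small $s>0$, split $\pi=s\pi'+(1-s)\pi''$. Since $\pi''\ll\pi$ and $\pi''-\pi=O(s)$, we have $\mathrm{KL}(\pi''\|\pi)=O(s^2)$. The indicator of this split therefore carries information $s\,\mathrm{KL}(\pi'\|\pi)+O(s^2)$ about $J$, and at least $s\,\mathrm{KL}(P_{\pi'}\|P_\pi)$ about $X$. The split cannot increase the objective. Letting $s\downarrow0$ and using Pinsker's inequality,
$$\mathrm{KL}(\pi'\|\pi)\ge m\,\mathrm{KL}(P_{\pi'}\|P_\pi)\ge2m(\pi'z-\pi z)^2.$$
By (1), the left side of (5) is at most $\sup_y(\lambda y-2my^2)=\lambda^2/(8m)$. $\Box$

Now fix a finite-valued $J$ with $I(X;J)\le R$ and an integer $N\ge1$, and put $m_l=16^l$. Let $Y_0$ be constant. For $l=1,\dots,N$, apply Lemma 2 with $m=m_l$, conditionally on each value of $Y_{l-1}$. Call the result $C_l$, and set $Y_l=(Y_{l-1},C_l)$. Finally set $Y_{N+1}=(Y_N,J)$. All these variables are generated from $J$ alone, so conditioning on them leaves the channel from $J$ to $X$ unchanged.

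By Lemma 2 and the chain rule,
$$\sum_{j=1}^N\frac{I(J;C_j\mid Y_{j-1})}{m_j}\le I(X;Y_N)\le R.$$
Since $\sum_{l\ge j-1}1/m_l=256/(15m_j)$, it follows that
$$\sum_{l=0}^{N-1}\frac{I(J;Y_{l+1})}{m_l}\le18R.\tag{6}$$

For $0\le l\le N$ and $z$ as in Lemma 2, the error $e=z-\mathbf E[z\mid Y_l]$ satisfies (5) given $Y_l$, with $m=m_l$. For $l=0$ this is Hoeffding's lemma. Consequently,
$$\mathbf E[e^2\mid Y_l]\le\frac1{4m_l},\qquad\mathbf E[\exp(m_le^2)\mid Y_l]\le\sqrt2.\tag{7}$$
For the second bound, put $\lambda=\sqrt{2m_l}\,G$ in the exponentiated form of (5), and average over an independent standard Gaussian $G$.

### B. Variance of the Optimal Distortion

**Lemma 3.** *For a task satisfying (B), let $z_a=\mathbf E[\hat d(X,a)\mid J]$ and $M=\min_az_a$. Then*
$$\sum_{l=0}^Nm_l\,\mathbf E\operatorname{Var}(M\mid Y_l)\le50(\log A+N+1).$$

*Proof:* Let $a^*$ be a minimizer, chosen as a function of $J$, and put $H_l=I(a^*;Y_{l+1}\mid Y_l)$. Then $\sum_{l=0}^NH_l=H(a^*)\le\log A$.

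For each $l$, draw $a_l$ from the conditional law of $a^*$ given $Y_l$, using fresh independent randomness. Put $\rho_l=\|z_{a_l}-M\|_2$, where $\|\cdot\|_2$ is the $L^2$ norm. Note that $a_{N+1}=a^*$, so $\rho_{N+1}=0$.

Fix $l\le N$, and write $\bar z_a=\mathbf E[z_a\mid Y_l]$ and $e_a=z_a-\bar z_a$. Given $Y_l$, the letter $a_l$ is independent of $J$. Thus (7) gives
$$\sqrt{m_l}\,\|e_{a_l}\|_2\le\tfrac12.\tag{8}$$
By data processing, $I(a_{l+1};J\mid Y_l)\le I(a_{l+1};Y_{l+1}\mid Y_l)=H_l$. Apply (1) conditionally on $Y_l$, comparing the joint law of $(a_{l+1},J)$ with the product of its marginals. Together with (7), this gives
$$m_l\|e_{a_{l+1}}\|_2^2\le H_l+\log\sqrt2\le H_l+\tfrac12.\tag{9}$$

Define
$$W=\bar z_{a_{l+1}}-\bar z_{a_l},\qquad V=e_{a_l}-e_{a_{l+1}}+(z_{a_{l+1}}-M).$$
Then $V-W=z_{a_l}-M\ge0$, so $W^+\le|V|$. Given $Y_l$, the letters $a_l$ and $a_{l+1}$ are independent and identically distributed. Hence $W$ is symmetric, and $\|W^-\|_2=\|W^+\|_2\le\|V\|_2$. Since $0\le V-W\le|V|+W^-$, we conclude that $\rho_l\le2\|V\|_2$.

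Put $u_l=\sqrt{m_l}\,\rho_l$ and $s_l=\frac12+\sqrt{H_l+1/2}$. By (8), (9) and $m_{l+1}=16m_l$,
$$u_l\le2s_l+\tfrac12u_{l+1},\qquad u_{N+1}=0.$$
Taking Euclidean norms over $l=0,\dots,N$ gives $\|u\|\le4\|s\|$.

Finally, $M$ and $\bar z_{a_l}$ are independent given $Y_l$. Therefore
$$m_l\mathbf E\operatorname{Var}(M\mid Y_l)\le m_l\|M-\bar z_{a_l}\|_2^2\le(u_l+\tfrac12)^2\le(u_l+s_l)^2.$$
The sum over $l$ is at most $25\|s\|^2$. Since $s_l^2\le2(H_l+1)$, the lemma follows. $\Box$

### C. Correlation with Random Signs

**Lemma 4.** *Let $J$ be finite-valued with $I(X;J)\le R$, and let $\xi$ be a function of $J$ that is uniform on $\{\pm1\}^K$. For $K$ fixed tasks satisfying (B), put $M_k=\min_a\mathbf E[\hat d_k(X,a)\mid J]$. If $\eta>0$, $N\ge1$ and $16^N\ge\eta^{-2}$, then*
$$\Big|\mathbf E\sum_k\xi_kM_k\Big|\le\frac{18R}\eta+26\eta K(\log A+N+1).$$

*Proof:* For $0\le l\le N$, define
$$g_l=\big(\mathbf E[M_k\mid Y_{l+1}]-\mathbf E[M_k\mid Y_l]\big)_{k=1}^K,\qquad v_l=\sum_k\mathbf E\operatorname{Var}(M_k\mid Y_l).$$
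Then $\mathbf E\|g_l\|^2\le v_l$. Since $\mathbf E\xi=0$, we also have $\mathbf E\sum_k\xi_kM_k=\sum_{l=0}^N\mathbf E\langle\xi,g_l\rangle$.

For each fixed vector $g$, we have $\mathbf E\exp(\lambda\langle\xi,g\rangle-\lambda^2\|g\|^2/2)\le1$. The vector $g_l$ is a function of $Y_{l+1}$. Applying (1) to the joint law of $(\xi,Y_{l+1})$ and the product of its marginals gives
$$\lambda\mathbf E\langle\xi,g_l\rangle-\frac{\lambda^2}{2}\mathbf E\|g_l\|^2\le I(\xi;Y_{l+1})\le I(J;Y_{l+1}).$$
For $l<N$, take $\lambda=\eta m_l$ to obtain
$$\mathbf E\langle\xi,g_l\rangle\le\frac{I(J;Y_{l+1})}{\eta m_l}+\frac{\eta m_lv_l}2 .$$
For $l=N$, use $|y|\le1/(2\eta m_N)+\eta m_Ny^2/2$ in each coordinate. As $m_N\ge\eta^{-2}$, this gives
$$\mathbf E\langle\xi,g_N\rangle\le\frac{\eta K}2+\frac{\eta m_Nv_N}2 .$$
Summing over $l$ and using (6) and Lemma 3 proves the upper bound. The same argument applies to $-\xi$. $\Box$

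### D. Proof of Theorem 2 under (B)

Replace each $U_\tau$ by the tuple of its optimal reproductions for all tasks in $\mathcal T$. This preserves every $L_t$ and does not increase the rate. So we may assume that the descriptions are finite-valued.

Draw two independent samples $\mathbf T^+,\mathbf T^-$ of size $K$ from $\mu$, and independent uniform signs $\xi_k$, all independent of $X$. Set $T_k=T_k^{\xi_k}$ and $J=(\xi,U_{\mathbf T})$. The unused tasks $T_k^{-\xi_k}$ have law $\mu$ and are independent of $(X,\mathbf T,U_{\mathbf T})$. With
$$M_t=\min_a\mathbf E[\hat d_t(X,a)\mid\mathbf T^+,\mathbf T^-,J],$$
definition (3) becomes
$$K\Delta=\mathbf E\sum_k\xi_k\big(M_{T_k^-}-M_{T_k^+}\big).$$
Given any value of $(\mathbf T^+,\mathbf T^-)$, the tasks are fixed, $\xi$ is uniform, and $I(X;J)=I(X;U_{\mathbf T}\mid\xi)\le R$. Two applications of Lemma 4 give
$$\Delta\le\frac{36R}{\eta K}+52\eta(\log A+N+1).\tag{10}$$

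Let $\Lambda=\log(A/\varepsilon)\ge\log4$. Choose $\eta=\varepsilon/(1000\Lambda)$ and $N=\lceil\log_4(1/\eta)\rceil$. Since $\log_41000<5$,
$$\log A+N+1\le\Lambda+\log\Lambda+7\le2\Lambda+6\le7\Lambda.$$
The second term of (10) is thus at most $0.364\,\varepsilon$. If $R<\varepsilon^2K/(10^5\Lambda)$, the first is less than $0.36\,\varepsilon$. Hence $\Delta<\varepsilon$. $\Box$
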